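# Optimal Batch Sizes for Stochastic Iterative Hard Thresholding in Low-Tucker-Rank Tensor Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor iterative hard thresholding (TIHT) and its stochastic variant (StoTIHT) alternate gradient steps with a truncated higher-order singular value decomposition. Their known guarantees near the information-theoretic sample size assume that this truncation is almost a best approximation, which cannot be verified in advance. We remove the assumption by designing the measurements, leaving both algorithms unchanged, and we determine how many measurements are needed. Consider tensors of order $d\ge4$, side length $n$ and Tucker rank $r$, with batch sizes up to order $n^{d-2}/\log^2 n$. Over all linear operators, the least number of measurements for which each TIHT step reduces the error by a factor of four is of order $\sqrt{(nr+r^d)(nr^2+r^d)}$, which is $nr^{3/2}$ at small rank. StoTIHT achieves the same contraction in mean square with the optimal batch size, of order $nr+r^d$. For all $d\ge3$ and all ranks, we also prove global linear convergence of StoTIHT, at a slower rate, from a number of measurements linear in $n$. The main construction combines a quantum error-detecting code with a weakly weighted sketch.

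## 1. Introduction

A tensor of order $d$, side length $n$ and Tucker rank $r$ has on the order of
$$D=nr+r^d$$
degrees of freedom, and $O(D)$ Gaussian measurements determine it [16]. Efficient recovery is harder. For Gaussian measurements, spectral initialization followed by local refinement uses about $n^{d/2}$ measurements at fixed rank [8, 14], and there is low-degree evidence that no polynomial-time method does better [14]. A bound linear in $n$ is stated in [3] for a Riemannian method, but it conflicts with that evidence and we do not use it. Structured measurements allow fewer samples when they are paired with decoders built for them [5, 9, 21, 22].

Iterative hard thresholding [2, 11] is the standard general-purpose method. Rauhut, Schneider and Stojanac [20] carried it over to tensors, using the truncated higher-order singular value decomposition (HOSVD) for thresholding. Grotheer, Li, Ma, Needell and Qin [6], building on [17], introduced StoTIHT, which reads one random batch per iteration. Both analyses rest on a tensor restricted isometry property (TRIP), available with $O(D)$ measurements per batch. Both also need the truncation error to be within a factor $\eta\approx1$ of a best approximation along the iteration, whereas the HOSVD only guarantees $\eta=\sqrt d$. The authors of [20] expected this condition to be very hard, and perhaps impossible, to remove. It persists in later work [10, 23].

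In this paper we remove the condition for suitably designed measurements, and we prove an advantage of random batches over full gradients, as suggested by the experiments in [6]. Put
$$m_\star=\sqrt{(nr+r^d)(nr^2+r^d)}.$$
For $d\ge4$ and a wide range of ranks, we construct operators for which TIHT is a global contraction with $O(m_\star)$ measurements, and operators for which StoTIHT is a global mean-square contraction with batches of size $O(D)$. We show that no linear operator improves either order. In particular, when $r^{d-1}\le n$, a strongly contracting TIHT iteration must read order $\sqrt r$ times as many measurements as a StoTIHT iteration. For every $d\ge3$ and every rank, nonuniform batch sampling gives global linear convergence from $O(m_\star)$ measurements. All guarantees hold for every target and every low-rank initial point, with no dependence on the singular values of the target.

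Section 2 collects notation and tools, and Section 3 states the problem. Section 4 describes the measurements. Convergence is proved in Section 5 and the lower bounds in Section 6. Section 7 concludes.

## 2. Preliminaries

Let $\mathcal T=(\mathbb R^n)^{\otimes d}$ and $N=n^{d-1}$. The letters $C,c$ denote positive constants that depend only on $d$ unless stated otherwise. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

The mode-$k$ unfolding of $X\in\mathcal T$ is $X^{\{k\}}\in\mathbb R^{n\times N}$, and its Gram matrix is $\Gamma_k(X)=X^{\{k\}}X^{\{k\}\top}$. For an $n\times n$ matrix $S$, put $S_{[k]}X=X\times_kS$, so that $\langle S_{[k]}X,X\rangle=\operatorname{tr}(S\Gamma_k(X))$. We drop the subscript $[k]$ when the mode is clear. Let $\mathcal M_s$ be the set of tensors whose unfoldings all have rank at most $s$, and set
$$\|Z\|_{(s)}=\sup\{\langle Z,W\rangle:W\in\mathcal M_s,\ \|W\|_F\le1\}.$$

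The *truncated HOSVD* [4] is $\mathcal H_r(X)=\Pi X$, where $\Pi=P_1\otimes\cdots\otimes P_d$ and $P_k$ projects onto $r$ leading eigenvectors of $\Gamma_k(X)$. Ties are broken by any fixed measurable rule. Any such product of projections satisfies
$$\|(I-\Pi)Y\|_F^2\le\sum_k\|(I-P_k)_{[k]}Y\|_F^2,\qquad \|\Pi Y\|_F\le\|Y\|_{(r)}.\tag{2.1}$$
We test Gram matrices against the class
$$\mathcal S=\{T-\tfrac{\operatorname{tr}T}{n}I:\ \operatorname{rank}T\le2r,\ \|T\|\le1\}.$$
It is closed under transposition and contains all differences of two rank-$r$ orthogonal projections. Its elements satisfy $\|S\|\le2$ and $\|S\|_F^2\le2r$.

**Concentration.** Call a centered random vector $\xi$ *regular* if $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>t)\le2e^{-ct^2}$ for every 1-Lipschitz $f$ and every $t>0$. Centered $C$-Lipschitz images of a standard Gaussian vector are regular. So is $\sqrt N\,O$, when $O$ is a uniformly random $N\times h$ matrix with orthonormal columns and $h<N$ [15, Chapter 5]. Adamczak's Hanson–Wright inequality [1] states that, for regular $\xi$ and a fixed matrix $H$,
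$$|\langle\xi,H\xi\rangle-\mathbb E\langle\xi,H\xi\rangle|\le C\big(\|H\|_F\sqrt x+\|H\|x\big)\tag{2.2}$$
with probability at least $1-2e^{-x}$. Bilinear forms are covered by stacking the two vectors.

**Nets.** Suppose $\phi$ is a seminorm in each of $j$ arguments, which range over unit balls of total dimension $a$. Replacing one argument at a time shows that $\sup\phi$ is at most twice the maximum over a product of $1/(2j)$-nets. This product can be chosen with at most $(1+4j)^a$ points.

The elements of $\mathcal M_s$ of norm at most one are the tensors $B\times_1U_1\cdots\times_dU_d$ with $\|B\|_F\le1$, $U_k\in\mathbb R^{n\times s}$ and $\|U_k\|\le1$. Low-rank contractions factor similarly as $UV^\top$. Hence suprema of seminorms over $\mathcal S$ and over the unit ball of $\mathcal M_s$, for $s\le6r$, reduce to $e^{CD}$ points. Quadratic forms are polarized first. This replaces net points in $\mathcal M_{3r}$ by their half-sums and half-differences, which lie in $\mathcal M_{6r}$.

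## 3. Problem Formulation

We observe $y(j)=\langle A_j,X^\star\rangle$ for $j=1,\dots,m$, where $X^\star\in\mathcal M_r$. The measurement operator $\mathcal A$ is split into $M$ batches $\mathcal A_{b_i}$ of size $b=m/M$, with data $y_{b_i}$. Given a stepsize $\mu>0$, StoTIHT [6] draws independent indices $i_t$ with probabilities $p(i)$ and sets
$$\widetilde X^t=X^t+\frac{\mu}{Mp(i_t)\,b}\mathcal A_{b_{i_t}}^*\big(y_{b_{i_t}}-\mathcal A_{b_{i_t}}X^t\big),\qquad X^{t+1}=\mathcal H_r(\widetilde X^t).$$
TIHT is the case $M=1$. With $\mathcal L_i=\frac{\mu}{Mp(i)b}\mathcal A_{b_i}^*\mathcal A_{b_i}$, the iteration reads
$$X^{t+1}=\mathcal H_r\big(X^t+\mathcal L_{i_t}(X^\star-X^t)\big).\tag{3.1}$$
Every positive semidefinite operator of rank at most $b$ arises as $\mathcal L_i$ for suitable sensing tensors. We may therefore specify the measurements through the $\mathcal L_i$.

The analyses in [6, 20] aim at a one-step error bound. We say that the iteration is a *$\kappa$-contraction* if
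$$\sum_{i=1}^Mp(i)\big\|\mathcal H_r\big(X+\mathcal L_i(X^\star-X)\big)-X^\star\big\|_F^2\le\kappa^2\|X-X^\star\|_F^2\quad\text{for all }X,X^\star\in\mathcal M_r.\tag{3.2}$$
We ask for which $m$ and $b$ this is possible.

## 4. The Proposed Measurement Operators

We first explain the design informally. The HOSVD sees the back-projected error $\mathcal L_i\Delta$ through Gram matrices, and it ignores multiples of the identity. For a Gaussian batch and $\|\Delta\|_F=1$, the matrix $\Gamma_k(\mathcal L_i\Delta)$ is the sum of $\Gamma_k(\Delta)$, a multiple of the identity, and a fluctuation of size about $n^{d/2}/b$. Our first block of measurements keeps the TRIP but makes this Gram matrix scalar. That removes the fluctuation, and also the useful term $\Gamma_k(\Delta)$. The second block restores the useful term.

**The code block.** For $A=(A_1,\dots,A_\ell)\in\mathbb R^\ell\otimes\mathcal T$, let $A^{(k)}\in\mathbb R^{\ell n\times N}$ be the vertical stack of the matrices $A_j^{\{k\}}$, and put
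$$\rho_k(A)=A^{(k)}A^{(k)\top}/N.$$
We want $\rho_k(A)=I$ for all $k$. These are the Knill–Laflamme conditions [12] for a pure quantum code that detects one error.

Let $t_0=1+d\lceil3d\log_2n\rceil$, and let $A^0$ be standard Gaussian. For $t=1,\dots,t_0$, take $k\equiv t\pmod d$. Multiply $A^{t-1}$ by $1+1/(2t_0)$, and clip the singular values of its $k$-th stack at $\sqrt N$, to obtain $A^t$. With $A=A^{t_0}$, define
$$\mathcal C=\frac1\ell\sum_{j=1}^\ell A_j\langle A_j,\cdot\rangle.$$
This alternating normalization is a form of operator scaling [7, 13]. A similar iteration is used in [19] to generate highly entangling unitaries.

**The sketch block.** Let $h<N$ and $\beta=N/h$. Draw independent uniformly random matrices $O_1,\dots,O_d\in\mathbb R^{N\times h}$ with orthonormal columns. Let $\Lambda_k$ be the orthogonal projection on $\mathcal T$ given by $(\Lambda_kX)^{\{k\}}=X^{\{k\}}O_kO_k^\top$. With independent standard Gaussian tensors $G_{kj}$, define
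$$\mathcal J=\frac{\sqrt\beta}{\ell}\sum_{k=1}^d\sum_{j=1}^\ell\Lambda_kG_{kj}\langle\Lambda_kG_{kj},\cdot\rangle.$$
Compressing all modes but one is taken from Tucker sketching [9, 22], and two-stage compression appears in [10]. The essential choice here is the weight. An unbiased sketch would have weight $\beta/d$. The much smaller weight $\sqrt\beta$ makes $\mathcal J\Delta$ nearly orthogonal to every low-rank tensor, while giving it nearly the same traceless Gram matrices as $\Delta$.

We write $\mathcal C_i,\mathcal J_i$, $i=1,\dots,M$, for mutually independent copies of these blocks. The operator $\mathcal C_i+\mathcal J_i$ uses $(d+1)\ell$ measurements.

## 5. Linear Convergence for StoTIHT

Our analysis adds one condition to the TRIP. Write $\operatorname{avg}_i=\frac1M\sum_{i=1}^M$.

**Definition 5.1** (Second-order TRIP). For an operator $\mathcal L$ on $\mathcal T$ and a scale $\tau\in(0,1]$, put
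$$\nu_k^{\mathcal L}(S;\Delta)=\tau\langle S_{[k]}\mathcal L\Delta,\mathcal L\Delta\rangle-\langle S_{[k]}\Delta,\Delta\rangle.$$
Operators $\mathcal L_1,\dots,\mathcal L_M$ satisfy the *second-order TRIP* with constant $\delta$ at scale $\tau$ if, for all $\Delta\in\mathcal M_{3r}$ and all $k$,
$$\operatorname{avg}_i\|\mathcal L_i\Delta-\Delta\|_{(3r)}^2\le\delta^2\|\Delta\|_F^2,\tag{5.1}$$
$$\operatorname{avg}_i\sup_{S\in\mathcal S}|\nu_k^{\mathcal L_i}(S;\Delta)|\le\delta\|\Delta\|_F^2.\tag{5.2}$$

Our convergence results are the following.

**Theorem 5.1.** *Let $d\ge4$ and $\kappa\in(0,1)$. There are $C,c>0$, depending only on $d$ and $\kappa$, with the following property. Suppose $1\le M\le n$ and*
$$C\Big(D+\frac{m_\star}{\sqrt M}\Big)\le b\le\frac{c\,n^{d-2}}{\log^2n}.$$
*Take $p(i)=1/M$ and $\mathcal L_i=\mathcal C_i+\mathcal J_i$, with $\ell=\lfloor b/(d+1)\rfloor$ and $h$ as in Lemma 5.1 below. With probability at least $1-e^{-n}$, the iteration is a $\kappa$-contraction. In particular, for all $X^0,X^\star\in\mathcal M_r$,*
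$$\mathbb E\|X^t-X^\star\|_F^2\le\kappa^{2t}\|X^0-X^\star\|_F^2,$$
*where the expectation is over the batch indices.*

**Theorem 5.2.** *Let $d\ge3$ and $1\le r\le n$. There are a measurement operator with two batches and $m\le Cm_\star$, and probabilities $p(1),p(2)$, such that for all $X^0,X^\star\in\mathcal M_r$,*
$$\mathbb E\|X^t-X^\star\|_F^2\le C\Big(1-c\,\frac{nr+r^{d-1}}{n^{d-1}}\Big)^t\|X^0-X^\star\|_F^2.$$

With $M=1$, Theorem 5.1 covers TIHT with $m=O(m_\star)$. With $M=\lceil m_\star^2/D^2\rceil\le r$, it covers StoTIHT with $b=O(nr+r^d)$ and $m=O(nr^2+r^d)$. The upper limit on $b$ reflects the quantum Singleton bound $\ell\le n^{d-2}$ [12, 18], which is also why the construction needs $d\ge4$. Theorem 5.2 uses no code. For third-order tensors it gives relative accuracy $\epsilon$ after $O((n/r)\log(1/\epsilon))$ iterations.

Both theorems depend on the following key lemma.

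**Lemma 5.1.** *Let $d\ge3$ and $\delta\in(0,1)$. There are $\varepsilon,c_1>0$, depending only on $d$ and $\delta$, with the following property. Suppose $M\le n$, $r\le c_1n$, and*
$$h=\lceil\varepsilon^{-2}(nr/M+n+r^{d-1})\rceil,\qquad \ell\ge\varepsilon^{-2}\sqrt{rhD}.$$
*Then each statement below holds with probability at least $1-e^{-n}$.*

*(a) If $M=1$, then $\sqrt\beta\,\mathcal J/d$ satisfies the second-order TRIP with constant $\delta$ at scale $\tau=d^2/\beta\le\delta^2$.*

*(b) If $\ell\le c_1n^{d-2}/\log^2n$, then the operators $\mathcal C_i+\mathcal J_i$ satisfy it with constant $\delta$ at scale $\tau=1$.*

We will take $\varepsilon$ to be a small multiple of $\delta$, and then $c_1$ small in terms of $\varepsilon$. The hypotheses then give
$$D\le rh,\qquad \max\Big\{\frac{nr/M+r^{d-1}}h,\ \frac{\sqrt{rhD}}\ell,\ \frac D\ell,\ \frac rn,\ \frac hN\Big\}\le\varepsilon^2.\tag{5.3}$$
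The constants $C$ below do not depend on $\varepsilon$. The proof of Lemma 5.1 uses one lemma for each block.

**Lemma 5.2.** *Assume (5.3) and $M\le n$. With probability at least $1-e^{-2n}$, for every mode $l$ and every $\Delta\in\mathcal M_{3r}$ with $\|\Delta\|_F\le1$,*
$$\operatorname{avg}_i\sup_{S\in\mathcal S}\big|\langle S_{[l]}\mathcal J_i\Delta,\mathcal J_i\Delta\rangle-\langle S_{[l]}\Delta,\Delta\rangle\big|\le C\varepsilon,\tag{5.4}$$
$$\operatorname{avg}_i\|\mathcal J_i\Delta\|_{(3r)}^2\le C\varepsilon^2,\qquad \operatorname{avg}_i\sup_{S\in\mathcal S}\|S_{[l]}\mathcal J_i\Delta\|_F\le C\varepsilon\sqrt{\ell/D}.\tag{5.5}$$
*If $M=1$, then also $\|\sqrt\beta\,\mathcal J\Delta/d-\Delta\|_{(3r)}\le C\varepsilon$.*

*Proof.* We suppress the batch index where possible, and write $Y_k(\Delta)=\sqrt\beta\,\Lambda_k\Delta$.

*Step 1: the uncompressed mode.* Fix $k$. Let $U,V$ be Kronecker products of $d-1$ contractions in $\mathbb R^{n\times6r}$. Let $\theta_i$ be the value of $\|U^\top(\beta O_kO_k^\top-I)V\|$ in batch $i$.

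For vectors $u,v$ of norm at most one, $\beta u^\top O_kO_k^\top v$ is a quadratic form in $\sqrt NO_k$. It has mean $\langle u,v\rangle$, with $\|H\|_F\le h^{-1/2}$ and $\|H\|\le h^{-1}$. By (2.2), a net in dimension $(6r)^{d-1}$, and the arithmetic–geometric mean inequality,
$$\mathbb P\Big(\theta_i>\varepsilon+\frac{C(r^{d-1}+x)}{\varepsilon h}\Big)\le e^{-x}\qquad(x\ge0).$$
The batches are independent, and a sum of $M$ independent standard exponentials exceeds $2M+2x$ with probability at most $e^{-x}$. Taking $x=Cnr$ gives $\operatorname{avg}_i\theta_i\le C\varepsilon$. A net over the Kronecker factors makes this uniform in $U,V$.

Every $\Delta\in\mathcal M_{6r}$ has $\Delta^{\{k\}}=BU^\top$ for such a $U$, with $\|B\|_F=\|\Delta\|_F$. Hence, for all $\Delta,W\in\mathcal M_{6r}$ of norm at most one,
$$\operatorname{avg}_i\sup_{\|S\|\le2}\big|\langle S_{[k]}Y_k(\Delta),Y_k(W)\rangle-\langle S_{[k]}\Delta,W\rangle\big|\le C\varepsilon.\tag{5.6}$$

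*Step 2: the compressed modes.* Let $l\ne k$, let $T$ be a contraction of rank at most $6r$, and let $\widehat T$ be its action on the mode-$l$ factor of $\mathbb R^N$.

We have $\|T_{[l]}\Lambda_k\|=\|\widehat TO_k\|$. For a unit vector $z$, the norm of $\widehat TO_kz$ has mean at most $\sqrt{6r/n}$ and is $N^{-1/2}$-Lipschitz in $\sqrt NO_k$. Concentration and a net over $(T,z)$ give
$$\|T_{[l]}\Lambda_k\|\le C\sqrt{r/n}+C\sqrt{(nr+h)/N}\le C\varepsilon.$$
Next, $\operatorname{tr}(T_{[l]}\Lambda_k)=n\operatorname{tr}(O_k^\top\widehat TO_k)$ is a quadratic form in $\sqrt NO_k$. It has mean $h\operatorname{tr}T$, with $\|H\|_F^2\le6rh$ and $\|H\|\le1$. By (2.2) with $x=CD$ and a net,
$$|\operatorname{tr}(T_{[l]}\Lambda_k)-h\operatorname{tr}T|\le C\sqrt{rhD}.$$
Both bounds hold for all $T$ and all batches. For $l=k$ the left side of the last bound is zero.

Apply the trace bound to $T$ and to $T^\top T$, and use $\operatorname{tr}\Lambda_k=nh$. For all $S\in\mathcal S$ we obtain
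$$|\operatorname{tr}(S_{[l]}\Lambda_k)|\le C\sqrt{rhD},\qquad\|S_{[l]}\Lambda_k\|_F^2\le Crh\qquad\text{for all }l,k,\tag{5.7}$$
$$\|S_{[l]}\Lambda_k\|\le C\varepsilon\quad(l\ne k),\qquad\|\Lambda_kW\|_F\le C\varepsilon\|W\|_F\quad(W\in\mathcal M_{6r}).\tag{5.8}$$
The last inequality holds because $W$ is fixed by a projection of rank at most $6r$ in a mode $l\neq k$.

*Step 3: the Gaussian stage.* Condition on the matrices $O_k$. Fix a batch, a mode $l$, a matrix $S\in\mathcal S$ acting in mode $l$, and $\Delta,W\in\mathcal M_{6r}$ of norm at most one. Put $Y_k=Y_k(\Delta)$ and $y^2=\sum_k\|Y_k\|_F^2$.

Split each $G_{kj}$ into its components along and orthogonal to $Y_k$. This shows that, in distribution,
$$\mathcal J\Delta=\sum_k\big(a_kY_k+\zeta_k\|Y_k\|_FZ_k\big),\qquad Z_k=\ell^{-1/2}\Lambda_kG_k.$$
Here the $G_k$ are independent standard Gaussian tensors, $\ell\zeta_k^2$ is chi-squared with $\ell$ degrees of freedom, and $a_k=\zeta_k^2-\zeta_k\langle Z_k,Y_k\rangle/\|Y_k\|_F$. Terms with $Y_k=0$ are omitted.

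Use Gaussian tails and (2.2) with $x=CD$, together with (5.3) and (5.7). Each of the following bounds, for any fixed tensor $Y$, fails with probability at most $Ce^{-x}$:
$$|\zeta_k-1|+|a_k-1|\le C\varepsilon,\qquad|\langle Z_k,Y\rangle|\le C\varepsilon\|Y\|_F,$$
$$|\langle SZ_k,Z_{k'}\rangle|\le C\frac{\sqrt{rhD}+D}\ell\le C\varepsilon,\qquad\|SZ_k\|_F^2\le\frac{Crh}\ell.$$
By (5.8), $|\langle Y_k,W\rangle|\le C\varepsilon y$, and $|\langle SY_k,Y_{k'}\rangle|\le C\varepsilon y^2$ unless $k=k'=l$. Expanding $\mathcal J\Delta$ therefore gives
$$|\langle S\mathcal J\Delta,\mathcal J\Delta\rangle-\langle SY_l,Y_l\rangle|\le C\varepsilon y^2,\qquad|\langle\mathcal J\Delta,W\rangle|\le C\varepsilon y,$$
$$\|S\mathcal J\Delta\|_F\le Cy\big(1+\sqrt{rh/\ell}\big)\le C\varepsilon y\sqrt{\ell/D},$$
$$\Big|\sqrt\beta\langle\mathcal J\Delta,W\rangle-\sum_k\langle Y_k,Y_k(W)\rangle\Big|\le C\varepsilon y\max_k\|Y_k(W)\|_F.$$

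Take a union bound over the batches and the nets. For each net point $\Delta$ and each batch, pass to the suprema over $S$ and $W$. Then average over the batches using (5.6), which also gives $\operatorname{avg}_iy^2\le C$. The averaged quantities are seminorms in $\Delta$, after taking a square root in the first part of (5.5) and polarizing in (5.4). The net argument extends the bounds to all $\Delta$. ∎

**Lemma 5.3.** *Suppose $\omega:=\sqrt{\ell/n^{d-2}}\le c/\log n$. The code block $A$ is regular and has covariance $\sigma I$ with $|\sigma-1|\le C\omega$. With probability at least $1-e^{-3n}$,*
$$\|\rho_k(A)-I\|_F\le n^{-2d}\quad\text{for all }k.$$

*Proof. Step 1: symmetry.* Clipping singular values is the Euclidean projection onto an operator-norm ball, so it is 1-Lipschitz. Thus every $A^t$ is a 2-Lipschitz function of $A^0$. This function commutes with the action of $\mathrm O(\ell)\times\mathrm O(n)^d$. The action contains $-I$, and only scalar operators commute with it. Hence $A^t$ is regular with covariance $\sigma_tI$, and the cross-covariance of any two such equivariant functions is scalar.

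Apply (2.2) to $z^\top\rho_k(A^t)z$, with $x=C\ell n$ and a net over unit vectors $z$. With probability at least $1-e^{-4n}$,
$$\|\rho_k(A^t)-\sigma_tI\|\le C\omega\quad\text{for all }t,k.\tag{5.9}$$
On this event we claim that $|\sigma_t-1|\le C\omega$ for all $t$, with the same $C$. We have $\sigma_0=1$. If the claim holds at time $t-1$, then $(1+1/(2t_0))^2\rho_k(A^{t-1})\succeq I$, because $\omega\le c/\log n$. All singular values are therefore clipped at step $t$. For the mode $k$ used at that step,
$$(A^t)^{(k)}=\rho_k(A^{t-1})^{-1/2}(A^{t-1})^{(k)},\qquad\rho_k(A^t)=I.\tag{5.10}$$
Now (5.9) gives the claim at time $t$. In particular, $\|\rho_k(A^t)-I\|\le1/2$ for all $t,k$.

*Step 2: different modes interact weakly.* Let $B,B'$ be two of the iterates, and let $k\ne l$. Let $T,S$ be $\ell n\times\ell n$ matrices that act by left multiplication on the $k$-th and $l$-th stacks, respectively. We claim that, outside a further event of probability $e^{-4n}$,
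$$|\langle TB,SB'\rangle|\le C\omega N\log n\,\|T\|_F\|S\|_F\tag{5.11}$$
whenever all $n\times n$ blocks of $S$ are traceless.

By Cauchy–Schwarz it suffices to treat single block rows $T=(T_j)$ and $S=(S_j)$ in $\mathbb R^{n\times\ell n}$. Replace $B$ and $B'$ by their versions clipped at $2\sqrt N$ in the $k$-th and $l$-th stacks. This changes nothing on (5.9), and both remain equivariant and 2-Lipschitz. Let $S^\circ$ have blocks $S_j-(\operatorname{tr}S_j/n)I$, and put
$$F(T,S)=\langle TB,S^\circ B'\rangle.$$
Note that $\|S^\circ\|_F\le\|S\|_F$ and $\|S^\circ\|\le\|S\|+\|S\|_F/\sqrt n$.

Suppose $\|T\|_F,\|S\|_F\le1$. As a bilinear form in $(B,B')$, $F$ has a matrix with trace zero and squared Frobenius norm at most $n^{d-2}$. Thus $\mathbb EF=0$, and integrating (2.2) gives $\mathbb EF^2\le Cn^{d-2}$. Fix either argument, and sum over an orthonormal basis in the other. It follows that the supremum of $|F|$ over the other argument has mean at most $C\sqrt{\ell n^d}=C\omega N$.

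For $1\le a\le n$, let $\mathcal B_a=\{T:\|T\|_F\le1,\ \|T\|\le a^{-1/2}\}$. For $T,S\in\mathcal B_a$, clipping ensures $\|TB\|_F,\|S^\circ B'\|_F\le2\sqrt N$. Hence $F(T,S)$ is $C\sqrt{N/a}$-Lipschitz in $A^0$. With one argument fixed in $\mathcal B_a$, the supremum over the other in $\mathcal B_a$ is therefore at most $C\omega N+C\sqrt{Nx/a}$, with probability at least $1-2e^{-x}$.

Take $x=Ca\ell n$ and a net over the matrices of rank at most $a$ in $\mathcal B_a$. We obtain $|F(T,S)|\le C\omega N$ whenever $T,S\in\mathcal B_a$ and one of them has rank at most $a$.

Finally, group the singular values $s_j(T)$ into the ranges $a\le j<2a$, for $a=1,2,4,\dots$. The corresponding piece of $T$ has rank at most $a$ and lies in $\sqrt a\,s_a(T)\mathcal B_a$. Since $\sum_aas_a(T)^2\le2\|T\|_F^2$, these coefficients sum to at most $C\sqrt{\log n}\,\|T\|_F$. Decompose $S$ in the same way. The sets $\mathcal B_a$ are nested, so the preceding bound applies to every pair of pieces. This proves (5.11).

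*Step 3: convergence.* Put $\Xi_l^t=\rho_l(A^t)-I$. The traces of the blocks of $\rho_l(A^t)$ do not depend on $l$. By (5.10), all blocks of $\Xi_l^t$ are therefore traceless for $t\ge1$.

Suppose step $t\ge2$ uses mode $k$. Then $\Xi_k^t=0$, and $A^t-A^{t-1}=TA^{t-1}$, where $T=\rho_k(A^{t-1})^{-1/2}-I$ satisfies $\|T\|_F\le\|\Xi_k^{t-1}\|_F$. For $l\ne k$ and symmetric $S$ with traceless blocks,
$$N\langle S,\Xi_l^t-\Xi_l^{t-1}\rangle=\langle TA^{t-1},S(A^{t-1}+A^t)\rangle.$$
For small $c$, (5.11) gives
$$\|\Xi_l^t\|_F\le\|\Xi_l^{t-1}\|_F+\tfrac1{4d}\|\Xi_k^{t-1}\|_F.$$
During $d$ consecutive steps, $\max_l\|\Xi_l\|_F$ at most doubles, and each $\Xi_l$ is reset to zero once. Hence the maximum at the end is at most half of its value at the start. At $t=1$ it is at most $\sqrt{\ell n}\le n^d$, and the choice of $t_0$ completes the proof. ∎

*Proof of Lemma 5.1.* Part (a) follows from (5.4) and the last assertion of Lemma 5.2. Note that $\tau\le d^2\varepsilon^2\le\delta^2$.

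For (b), choose $c_1$ so that Lemma 5.3 applies and $\omega\le\varepsilon$. For fixed tensors $\Delta,Y$, inequality (2.2) with $x=CD$ gives
$$|\langle\mathcal C_i\Delta-\sigma\Delta,Y\rangle|\le C\sqrt{D/\ell}\,\|\Delta\|_F\|Y\|_F.\tag{5.12}$$
Let $\Delta,\Delta'\in\mathcal M_{3r}$ have norm at most one. A net argument yields $\|\mathcal C_i\Delta-\Delta\|_{(3r)}\le C\varepsilon$ for all $i$ and $\Delta$. Together with (5.5), this proves (5.1).

To prove (5.2), expand the quadratic form in $\mathcal C_i\Delta+\mathcal J_i\Delta$. The sketch term is controlled by (5.4).

For the cross terms, condition on the sketches and take $Y=S\mathcal J_i\Delta'$ in (5.12). On the nets,
$$|\langle\mathcal C_i\Delta,S\mathcal J_i\Delta'\rangle|\le C\|\mathcal J_i\Delta'\|_{(3r)}+C\sqrt{D/\ell}\,\|S\mathcal J_i\Delta'\|_F.$$
By (5.5), the average over $i$ of the supremum over $S$ is at most $C\varepsilon$. The net argument extends this to all $\Delta,\Delta'$.

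For the code term, put $z_j=\langle A_j,\Delta\rangle$, so that $\|z\|^2\le\|A\|_F^2\le\ell n^d$. Then
$$\Gamma_k(\mathcal C\Delta)=N\ell^{-2}(z\otimes I)^\top\rho_k(A)(z\otimes I).$$
Since $S$ is traceless, Lemma 5.3 gives $|\operatorname{tr}(S\Gamma_k(\mathcal C\Delta))|\le\sqrt{2r}/n\le C\varepsilon$. The failure probabilities sum to at most $e^{-n}$. ∎

We turn to the theorems. Fix rank-$r$ projections $P_k^\star$ that leave $X^\star$ invariant in mode $k$. For one step from $X\in\mathcal M_r$, write $\Delta=X^\star-X$. Let $X^+$ be the next iterate, and let $P_k^+$ and $\Pi^+$ be the projections chosen by the HOSVD.

Suppose $\widetilde X=X+\tau\mathcal L\Delta$, and put $E=\mathcal L\Delta-\Delta$. For symmetric $S$ acting in mode $k$, direct expansion gives
$$\langle S\widetilde X,\widetilde X\rangle=(1-\tau)\langle SX,X\rangle+\tau\big[\langle SX^\star,X^\star\rangle+2\langle SX,E\rangle+\nu_k^{\mathcal L}(S;\Delta)\big].\tag{5.13}$$
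Here $SX\in\mathcal M_r$, so $|\langle SX,E\rangle|\le\|SX\|_F\|E\|_{(3r)}$. By the definition of the HOSVD, the left side is nonnegative when $S=P_k^+-P$ for a rank-$r$ projection $P$.

*Proof of Theorem 5.1.* Up to constants depending on $\delta$, we have $\sqrt{rhD}\lesssim D+m_\star/\sqrt M$. Also, $r^d\le b$ and the upper bound on $b$ give $r\le c_1n$. Thus Lemma 5.1(b) applies.

Fix a batch $i$. Put $e=\|\Delta\|_F^2$, $\epsilon_i=\|E\|_{(3r)}$ and $q_k^+=\|(I-P_k^+)X^\star\|_F^2$. Use (5.13) with $\tau=1$ and $S=P_k^+-P_k^\star$. Since $\langle SX^\star,X^\star\rangle=-q_k^+$ and $\|SX\|_F\le\sqrt{q_k^+}+\sqrt e$, we get
$$q_k^+\le2\epsilon_i\Big(\sqrt{q_k^+}+\sqrt e\Big)+\sup_{S\in\mathcal S}|\nu_k^{\mathcal L_i}(S;\Delta)|.$$
It follows that
$$q_k^+\le4\epsilon_i^2+4\epsilon_i\sqrt e+2\sup_{S\in\mathcal S}|\nu_k^{\mathcal L_i}(S;\Delta)|.$$
Now $X^+-X^\star=\Pi^+E-(I-\Pi^+)X^\star$. By (2.1), its squared norm is at most $\epsilon_i^2+\sum_kq_k^+$. By (5.1) and (5.2), the average over $i$ is at most $C\delta e$. Choose $\delta=\kappa^2/C$. ∎

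*Proof of Theorem 5.2.* The constant $\delta=\delta(d)$ is fixed at the end, and the constants in the one-step estimates do not depend on it. If $r>c_1n$, then $n^d\le Cm_\star$, and we take $\mathcal L_1=\mathcal L_2=I$.

Otherwise, take $\mathcal L=\sqrt\beta\,\mathcal J/d$ from Lemma 5.1(a), with the least admissible $\ell$. It has rank $O(m_\star)$, and
$$(nr+r^{d-1})/N\le\tau\le\delta^2.$$
The two batches are rescaled copies of these measurements:
$$\mathcal L_1=\tau\mathcal L,\qquad\mathcal L_2=\sqrt\tau\,\mathcal L,\qquad p(2)=\lambda\tau,$$
where $\lambda$ is a small constant. Thus StoTIHT takes frequent short steps and rare long steps.

Let $P_k$ be the projections that produced the current iterate $X$. At time zero, take any rank-$r$ projections fixing $X^0$. Write $\nu_k=\nu_k^{\mathcal L}$, and define
$$e=\|\Delta\|_F^2,\qquad q_k=\|(I-P_k)X^\star\|_F^2,\qquad w_k=\|(I-P_k^\star)X\|_F^2,$$
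$$q=\sum_kq_k,\qquad w=\sum_kw_k,\qquad\widehat q=q-\sum_k\nu_k(P_k-P_k^\star;\Delta).$$
Then $q,w\le de$ and $|\widehat q-q|\le d\delta e$. The correction in $\widehat q$ prevents the errors $\nu_k$ from accumulating over many short steps. In a fixed mode $k$, write $Q=I-P_k^\star$ and $P'=I-P_k^+$. A superscript $+$ denotes the value after one step.

*A short step.* Put $v_k=\|P'X\|_F/\tau$ and $v^2=\sum_kv_k^2$. Take $S=P_k^+-P_k$ in (5.13), so that $SX=-P'X$. For $\tau\le1/4$ this gives
$$q_k^+\le q_k+\nu_k(P_k^+-P_k;\Delta)-\tfrac\tau2v_k^2+4\tau\delta^2e.\tag{5.14}$$
In particular, $q^+\le q+C\delta e$. By (2.1),
$$X^+=(1-\tau)X+\tau(\Pi^+X^\star+R),\qquad\|R\|_F\le v+\delta\sqrt e.\tag{5.15}$$
Hence $\Delta^+=(1-\tau)\Delta+\tau((I-\Pi^+)X^\star-R)$, and convexity gives
$$e^+\le e+\tau(-e+3q+3v^2+C\delta e).\tag{5.16}$$

We also have $\|\Delta^+-\Delta\|_F\le C\tau(v+\sqrt e)$. The span of $X,X^+,X^\star$ lies in $\mathcal M_{3r}$, and on this span the quadratic form $\nu_k(S;\cdot)$ has norm at most $\delta$ for every $S\in\mathcal S$. Therefore
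$$|\nu_k(S;\Delta^+)-\nu_k(S;\Delta)|\le C\delta\tau(v^2+e).$$
Since $\nu_k$ is linear in $S$, summing (5.14) gives, for small $\delta$,
$$\widehat q^+\le\widehat q+\tau\big(-\tfrac14v^2+C\delta e\big).\tag{5.17}$$

To control $w$, put $u=\|QP_k^+X^\star\|_F=\|QP'X^\star\|_F\le C\sqrt e$. Take
$$S=P_k^+QP'+P'QP_k^+\in\mathcal S.$$
The left side of (5.13) vanishes, because $P_k^+$ commutes with $\Gamma_k(\widetilde X)$. Moreover,
$$\langle SX^\star,X^\star\rangle=-2u^2,\qquad\|SX\|_F\le2u+\sqrt e,$$
$$\langle SX,X\rangle=2\langle QX-QP'X,QP'X\rangle\le2\tau v_k\sqrt{w_k}.$$
Thus $u^2\le v_k\sqrt{w_k}+C\delta e$, and so $u\le\frac12(\sqrt{w_k}+v)+C\sqrt{\delta e}$. Applying $Q$ to (5.15) gives
$$\sqrt{w_k^+}\le(1-\tfrac\tau2)\sqrt{w_k}+C\tau\big(v+\sqrt{\delta e}\big).$$
By convexity, for some $C_1=C_1(d)$,
$$w^+\le w+\tau\big(-\tfrac12w+C_1v^2+C\delta e\big).\tag{5.18}$$

*A long step.* Now $\widetilde X=X+\sqrt\tau\mathcal L\Delta$, with $\|\sqrt\tau\mathcal L\Delta\|_{(3r)}\le2\delta\sqrt e$. Take $S=P_k^+-P_k^\star=Q-P'$, and note that $Q\Delta=-QX$. Then
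$$0\le\langle S\widetilde X,\widetilde X\rangle\le2w_k-\|P'X\|_F^2-\|P'\Delta\|_F^2+4\delta\sqrt e\big(\|P'X\|_F+\sqrt{w_k}\big)+\delta e.$$
Hence $\|P'X\|_F^2+\|P'\Delta\|_F^2\le C(w_k+\delta e)$. It follows that $q^+$ and $\|X^+-X\|_F^2$ are both at most $C(w+\delta e)$. For some $C_2=C_2(d)\ge1$,
$$\widehat q^++w^+\le C_2w+C\delta e,\qquad e^+\le2e+C_2w+C\delta e.\tag{5.19}$$

*Combining the steps.* Set
$$\alpha=\frac1{4C_1+12},\qquad\lambda=\frac\alpha{16C_2},\qquad\theta=\frac\lambda3,\qquad V=\widehat q+\alpha w+\theta e.$$
By (5.16)–(5.18), a short step increases $V$ by at most
$$\tau\big(-\tfrac\alpha2w-\theta e+\lambda q+C\delta e\big).$$
By (5.19), a long step increases it by at most
$$-q+2C_2w+\theta e+C\delta e.$$
Average with weights $1-\lambda\tau$ and $\lambda\tau$. The resulting coefficients of $q$ and $w$ are nonpositive. For $\delta$ small in terms of $d$, we obtain
$$\mathbb EV^+\le V-\tfrac12\tau\theta e,\qquad\tfrac12\theta e\le V\le Ce.$$
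Thus $\mathbb EV^+\le(1-c\tau)V$, and iterating proves the theorem. ∎

## 6. Lower Bounds

We now show that the sizes in Theorem 5.1 cannot be improved by any choice of measurements or stepsize. Let $\chi$ be the ratio of the largest to the smallest nonzero singular value of $\mathcal A$.

**Theorem 6.1.** *Let $d\ge3$, and suppose the iteration (3.1) is a $\kappa$-contraction.*

*(a) For every $M$ and $p$, we have $b\ge(1-\kappa^2)D/2$.*

*(b) If $M=1$, $\kappa\le1/4$, $n\ge8$ and $2\le r\le n/\log n$, then*
$$m\ge c\,m_\star\qquad\text{and}\qquad m\chi^2\ge c\sqrt{rDn^{d-1}}\ge c\,rn^{d/2}.$$

The second bound in (b) explains why our two blocks have very different weights. With a well-conditioned operator, random or not, TIHT cannot be a $1/4$-contraction below order $rn^{d/2}$ measurements.

When $r=1$ we have $m_\star=D$. Theorems 5.1 and 6.1 therefore give the following.

**Corollary 6.1.** *Fix $d\ge4$ and $0<\kappa\le1/4$. Suppose $m_\star\le c\,n^{d-2}/\log^2n$, where $c=c(d,\kappa)$ is small. The least $m$ for which some operator makes TIHT a $\kappa$-contraction is $\Theta(m_\star)$. The least batch size for which some operator makes StoTIHT a $\kappa$-contraction is $\Theta(nr+r^d)$.*

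The proof of Theorem 6.1(b) uses two lemmas, both under its hypotheses. Write $\mathcal L=\mathcal L_1$, and let $\Gamma^\circ(\Delta)$ be the traceless part of $\Gamma_1(\mathcal L\Delta)$.

**Lemma 6.1.** *For every unit $\Delta\in\mathcal M_r$ and every rank-$r$ orthogonal projection $P$,*
$$\|\Gamma^\circ(\Delta)\|\le3,\qquad\operatorname{tr}(P\Gamma^\circ(\Delta))\ge-3,\qquad\langle\mathcal L\Delta,\Delta\rangle\ge\tfrac12.$$
*If $\Delta=u\otimes z$ with $u\in\mathbb R^n$ a unit vector, then $u^\top\Gamma^\circ(\Delta)u\ge1/10$.*

*Proof.* The row space of $\Delta^{\{1\}}$ lies in a tensor product of $d-1$ spaces of dimension $r$. Within that product, enlarge it to a space $F_0$ with orthonormal basis $f_1,\dots,f_r$. Then $\mathbb R^n\otimes F_0\subset\mathcal M_r$.

Write $\mathcal L\Delta-\Delta=E_0+E_1$, with $E_0\in\mathbb R^n\otimes F_0$ and $E_1\in\mathbb R^n\otimes F_0^\perp$. Let $\Gamma_1(E_1)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_1,\dots,u_n$.

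For any $T\in\mathbb R^n\otimes F_0$, apply (3.2) with $X^\star=\pm T-E_0$ and $X=X^\star-\Delta$. For both signs,
$$\Gamma_1(\widetilde X)=\Gamma_1(T)+\Gamma_1(E_1).$$
Let $R$ project onto eigenvectors of this matrix whose eigenvalues are strictly below the $r$-th largest. Then $RX^+=0$, so $\|RX^\star\|_F\le\kappa$. Averaging over the two signs gives
$$\|RT\|_F^2+\|RE_0\|_F^2\le\kappa^2.\tag{6.1}$$

First take $T=t\sum_{i\le r}u_i\otimes f_i$, and then $T=t\sum_{i\le r}u_{r+i}\otimes f_i$, with $t$ large. This is possible because $n\ge2r$. In each case $R$ can project onto all the remaining $u_j$. Adding the two bounds gives $\|E_0\|_F^2\le2\kappa^2$.

Next fix $j\le r$, and take
$$T=\sum_{i\le j}t_i\,u_{n+1-i}\otimes f_i+t\sum_{j<i\le r}u_i\otimes f_i,\qquad t_i^2=\vartheta(\lambda_j-\lambda_{n+1-i}),$$
with $t$ large and $0<\vartheta<1$. In $\Gamma_1(\widetilde X)$, the vectors $u_1,\dots,u_r$ have eigenvalues at least $\lambda_j$. Each $u_{n+1-i}$ with $t_i\ne0$ has a smaller eigenvalue. Letting $\vartheta\to1$ in (6.1) gives
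$$\sum_{i\le j}(\lambda_j-\lambda_{n+1-i})\le\kappa^2.$$
In particular,
$$\lambda_1-\lambda_n\le\kappa^2,\qquad\lambda_j-\lambda_r\le\kappa^2/j\quad(j\le r),\qquad\operatorname{tr}(P\Gamma_1(E_1))\ge r\lambda_r-\kappa^2.$$
The mean of the $\lambda_j$ is thus at most $\lambda_r+\kappa^2(1+\log r)/n$, and $r(1+\log r)\le2n$. So the traceless part of $\Gamma_1(E_1)$ has norm at most $\kappa^2$, and its inner product with $P$ is at least $-3\kappa^2$.

Finally, $\Gamma_1(\mathcal L\Delta)=\Gamma_1(\Delta+E_0)+\Gamma_1(E_1)$. The first summand is positive semidefinite, with trace at most $(1+\sqrt2\kappa)^2<2$. This proves the first two claims. The third follows from $\langle\mathcal L\Delta,\Delta\rangle=1+\langle E_0,\Delta\rangle$. If $\Delta=u\otimes z$, then
$$u^\top\Gamma^\circ(\Delta)u\ge(1-\sqrt2\kappa)^2-2/n-\kappa^2\ge1/10.\qquad∎$$

For a unit vector $u\in\mathbb R^n$, define
$$S_u=uu^\top-I/n,\qquad K_u=\mathcal L(S_u\otimes I_N)\mathcal L.$$
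Then $\langle K_u\Delta,\Delta\rangle=u^\top\Gamma^\circ(\Delta)u$. Below, $\mathbb E_u$ averages over the unit sphere. A *random rotation* of a tensor space applies independent uniformly random orthogonal matrices in its modes.

**Lemma 6.2.** $\ \mathbb E_u\|K_u\|_F^2\le Cn^{2d}/(rD)$.

*Proof.* Let $\mathcal W\subset\mathcal M_r$ be a linear subspace. Fix an orthonormal basis $u_1,\dots,u_n$ of $\mathbb R^n$, and let $B_a$ be the compression of $K_{u_a}$ to $\mathcal W$. Let $B$ be the sum of the $B_a$ over a uniformly random set of $r$ indices. We have $\sum_aB_a=0$, and Lemma 6.1 gives $\|B_a\|\le3$ and $B\succeq-3I$.

Let $\pi_j$ be the probability that $j$ given distinct indices are all chosen. Expanding powers of $B$ and using $\sum_aB_a=0$ gives
$$\mathbb EB=0,\qquad\mathbb EB^2=(\pi_1-\pi_2)\sum_aB_a^2,\qquad\mathbb EB^3=(\pi_1-3\pi_2+2\pi_3)\sum_aB_a^3.$$
The coefficients are
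$$\pi_1-\pi_2=\frac{r(n-r)}{n(n-1)}\ge\frac r{2n},\qquad\pi_1-3\pi_2+2\pi_3=\frac{n-2r}{n-2}(\pi_1-\pi_2).$$
Hence $\mathbb EB^3\preceq3\,\mathbb EB^2$, and
$$0\preceq\mathbb E\big[(B+3I)(B-6I)^2\big]=\mathbb EB^3-9\,\mathbb EB^2+108I\preceq108I-6\,\mathbb EB^2.$$
Take traces and average over the basis. With $P_{\mathcal W}$ the projection onto $\mathcal W$, we get
$$\mathbb E_u\|P_{\mathcal W}K_uP_{\mathcal W}\|_F^2\le36\dim(\mathcal W)/r.\tag{6.2}$$

The set $\mathcal M_s$ contains the linear spaces
$$(\mathbb R^s)^{\otimes d}\qquad\text{and}\qquad\mathbb R^n\otimes\operatorname{span}\{e_j^{\otimes(d-1)}:j\le s\},\tag{6.3}$$
of dimensions $s^d$ and $ns$. Take $s=\lfloor r/2\rfloor$, and let $D_0\ge cD$ be the larger dimension. Let $\mathcal W_1,\mathcal W_2$ be independent random rotations of the corresponding space. Since $\mathbb EP_{\mathcal W_j}=(D_0/n^d)I$,
$$\mathbb E\|P_{\mathcal W_1}K_uP_{\mathcal W_2}\|_F^2=(D_0/n^d)^2\|K_u\|_F^2.$$
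Apply (6.2) to $\mathcal W=\mathcal W_1+\mathcal W_2\subset\mathcal M_r$. This gives $\mathbb E_u\|K_u\|_F^2\le72n^{2d}/(rD_0)$. ∎

*Proof of Theorem 6.1.* (a) By (6.3), $\mathcal M_r$ contains a linear space of dimension $D_1\ge D/2$. Take $X=0$, and let $X^\star$ be standard Gaussian in this space. For each batch, the output depends on at most $b$ linear functionals of $X^\star$, so its mean squared error is at least $D_1-b$. Thus (3.2) gives $D_1-b\le\kappa^2D_1$.

(b) Let $z\in\mathbb R^N$ be any random unit tensor of order $d-1$ and Tucker rank at most $r$, and put $\Omega=\mathbb Ezz^\top$. Lemma 6.1 gives $\operatorname{tr}(K_u(uu^\top\otimes\Omega))\ge1/10$. Since $\mathbb E_uK_u=0$,
$$\mathbb E_u\operatorname{tr}\big(K_u(S_u\otimes\Omega)\big)\ge1/10.\tag{6.4}$$

We choose $z$ to avoid the most heavily measured directions. Let $\mathcal V$ be the range of $\mathcal L$, and let $V_j\in\mathbb R^{n\times N}$ be the mode-1 unfoldings of an orthonormal basis of $\mathcal V$. The matrix $R=\sum_jV_j^\top V_j$ has trace at most $m$.

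As in (6.3), there is a linear space $F$ of admissible tensors of order $d-1$, with dimension $f=\max(nr,r^{d-1})$. Let $F_{\rm top}$ be spanned by the leading $\lfloor f/2\rfloor$ eigenvectors of $R$, and let $R'$ be the part of $R$ on $F_{\rm top}^\perp$. Then $\|R'\|\le2m/f$, so $\|R'\|_F^2\le2m^2/f$.

Rotate $F$ randomly, intersect it with $F_{\rm top}^\perp$, and draw $z$ uniformly from the unit sphere of the intersection. The intersection has dimension at least $f/2$. Hence $\Omega\preceq(2/N)I$, and $\Omega$ is supported on $F_{\rm top}^\perp$.

Every $n\times n$ matrix $B$ satisfies $\mathbb E_u(\operatorname{tr}S_uB)^2\le2\|B\|_F^2/n^2$. Therefore
$$\mathbb E_u\|P_{\mathcal V}(S_u\otimes\Omega)P_{\mathcal V}\|_F^2\le\frac2{n^2}\sum_{j,l}\|V_j\Omega V_l^\top\|_F^2=\frac2{n^2}\operatorname{tr}(\Omega R'\Omega R')\le\frac{16m^2}{n^{2d}f}.$$
Since $K_u=P_{\mathcal V}K_uP_{\mathcal V}$, we can apply Cauchy–Schwarz in (6.4) and use Lemma 6.2:
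$$\frac1{100}\le\frac{Cn^{2d}}{rD}\cdot\frac{16m^2}{n^{2d}f}.$$
Thus $m^2\ge c\,rfD\ge c\,m_\star^2/2$.

For the second bound, take $z$ to be a uniformly random coordinate tensor, so that $\Omega=I/N$. Let $\lambda_j$ now denote the positive eigenvalues of $\mathcal L$. Let $s_{jl}$ be the entries of $S_u\otimes I$ in the corresponding orthonormal eigenvectors. By (6.4) and Lemma 6.2,
$$\frac N{10}\le\mathbb E_u\sum_{j,l}\lambda_j\lambda_ls_{jl}^2\le\lambda_{\min}^{-2}\,\mathbb E_u\|K_u\|_F^2\le\frac{Cn^{2d}}{\lambda_{\min}^2\,rD}.$$
Applying Lemma 6.1 to the coordinate tensors gives $m\lambda_{\max}\ge\operatorname{tr}\mathcal L\ge n^d/2$. Since $\chi^2=\lambda_{\max}/\lambda_{\min}$, we conclude that $m\chi^2\ge c\sqrt{rDN}$. ∎

## 7. Conclusion

With suitable measurements, TIHT and StoTIHT converge globally using the ordinary HOSVD and a number of measurements linear in the side length. No assumption on the quality of the truncation is needed. In the range of Corollary 6.1, a strongly contracting full-gradient step requires order $\sqrt{(nr+r^d)(nr^2+r^d)}$ measurements, while random batches bring the cost of a step down to the number of degrees of freedom.

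Our results concern noiseless, designed measurements. The lower bounds concern one-step contraction, and do not exclude slower or non-monotone convergence from fewer measurements. We leave open whether a dimension-free rate is possible at these sample sizes for $d=3$, and whether the total $m=O(nr^2+r^d)$ can be reduced while keeping the optimal batch size.

## References

[1] R. Adamczak, A note on the Hanson–Wright inequality for random vectors with dependencies, *Electron. Commun. Probab.* 20 (2015).

[2] T. Blumensath, M. Davies, Iterative hard thresholding for compressed sensing, *Appl. Comput. Harmon. Anal.* 27 (2009).

[3] J.-F. Cai, L. Miao, Y. Wang, Y. Xian, Provable near-optimal low-multilinear-rank tensor recovery, arXiv:2007.08904.

[4] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, *SIAM J. Matrix Anal. Appl.* 21 (2000).

[5] M. Forbes, A. Shpilka, On identity testing of tensors, low-rank recovery and compressed sensing, arXiv:1111.0663.

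[6] R. Grotheer, S. Li, A. Ma, D. Needell, J. Qin, Stochastic iterative hard thresholding for low-Tucker-rank tensor recovery, arXiv:1909.10132.

[7] L. Gurvits, Classical complexity and quantum entanglement, *J. Comput. System Sci.* 69 (2004).

[8] R. Han, R. Willett, A. Zhang, An optimal statistical and computational framework for generalized tensor estimation, *Ann. Statist.* 50 (2022).

[9] C. Haselby, M. Iwen, D. Needell, E. Rebrova, W. Swartworth, Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements, arXiv:2308.13709.

[10] M. Iwen, D. Needell, M. Perlmutter, E. Rebrova, Modewise operators, the tensor restricted isometry property, and low-rank tensor recovery, arXiv:2109.10454.

[11] P. Jain, R. Meka, I. Dhillon, Guaranteed rank minimization via singular value projection, *NIPS* (2010).

[12] E. Knill, R. Laflamme, Theory of quantum error-correcting codes, *Phys. Rev. A* 55 (1997).

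[13] T. C. Kwok, L. C. Lau, A. Ramachandran, Spectral analysis of matrix scaling and operator scaling, *SIAM J. Comput.* 50 (2021).

[14] Y. Luo, A. Zhang, Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay, arXiv:2206.08756.

[15] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[16] C. Mu, B. Huang, J. Wright, D. Goldfarb, Square deal: lower bounds and improved relaxations for tensor recovery, arXiv:1307.5870.

[17] N. Nguyen, D. Needell, T. Woolf, Linear convergence of stochastic iterative greedy algorithms with sparse constraints, arXiv:1407.0088.

[18] E. Rains, Nonbinary quantum codes, *IEEE Trans. Inform. Theory* 45 (1999).

[19] S. A. Rather, S. Aravinda, A. Lakshminarayan, Creating ensembles of dual unitary and maximally entangling quantum evolutions, *Phys. Rev. Lett.* 125 (2020).

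[20] H. Rauhut, R. Schneider, Ž. Stojanac, Low rank tensor recovery via iterative hard thresholding, arXiv:1602.05217.

[21] P. Shah, N. Rao, G. Tang, Optimal low-rank tensor recovery from separable measurements: four contractions suffice, arXiv:1505.04085.

[22] Y. Sun, Y. Guo, C. Luo, J. Tropp, M. Udell, Low-rank Tucker approximation of a tensor from streaming data, arXiv:1904.10951.

[23] S. Suryanarayanan, E. Rebrova, On trimming tensor-structured measurements and efficient low-rank tensor recovery, arXiv:2502.02843.
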